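# Order-optimal convex losses for recovering rotations from relative measurements with random outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider $n$ unknown rotations in $SO(d)$, with $d\ge2$ fixed. Each relative rotation is measured with probability $q$, and each measurement is correct with probability $p$ and uniformly random otherwise. Saunderson, Parrilo and Willsky gave a semidefinite relaxation for such problems that accepts any convex cost. We determine, up to a constant factor, the smallest $p$ at which a relaxation of this kind can return the true rotations. We assume that $nq\ge\log n$ and that all measurements are penalized by one coordinate-invariant convex loss, chosen before seeing the data. The threshold has order $(\log n/(nq))^{D/(2D+2)}$, where $D=d(d-1)/2$. For $SO(3)$ the exponent is $3/8$.**

**This order is attained by a reverse Huber loss in the standard semidefinite relaxation, whereas the guarantee of Wang and Singer for that relaxation requires constant $p$. Below a constant multiple of the threshold every such loss fails, even over the exact convex hull of the matrices of relative rotations.**

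## I. INTRODUCTION

Estimating rotations $R_1,\dots,R_n\in SO(d)$ from measurements $\hat R_{ij}$ of the products $R_i^TR_j$ is a basic step in structure from motion, sensor network localization and molecular imaging. Saunderson, Parrilo and Willsky [1] study it in the form

$$\min_{S_1,\dots,S_n\in SO(d)}\ \sum_{\{i,j\}\in E}f_{ij}(S_i^TS_j),\tag{1}$$

where the $f_{ij}$ are arbitrary convex functions. They tighten the standard semidefinite relaxation of (1) using their description of $\operatorname{conv}SO(d)$ [2]. They test the result on a model of Wang and Singer [3], in which a measurement is correct (an *inlier*) with probability $p$ and uniformly random (an *outlier*) otherwise.

This framework can be improved by choosing better costs or by adding more valid constraints. We ask how small $p$ can be if both choices are made optimally and the relaxation must return the true relative rotations. This is more demanding than exactness in the sense of [1], which only requires the relaxation to solve (1). When each pair is measured with probability $q$, the answer for the invariant costs defined in Section II has order

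$$p_*:=\left(\frac{\log n}{nq}\right)^{\frac{D}{2D+2}},\qquad D:=\dim SO(d)=\frac{d(d-1)}2 .$$

### A. Recovery from a vanishing fraction of inliers

The least squares cost is linear on $SO(d)$. Methods based on it tolerate many outliers but give only approximate estimates [4], [5]. Wang and Singer [3] obtain exact recovery from the standard relaxation with the unsquared cost $\|\hat R_{ij}-X\|$. On the complete graph their theorem needs $p$ above approximately $0.457$ for $d=2$ and $0.491$ for $d=3$. We know of no published exact recovery guarantee for this relaxation with $p\to0$.

Our first result (Theorem 1) is that the cost

$$f_{ij}(X)=\max\big\{d-\langle\hat R_{ij},X\rangle,\ \kappa\|\hat R_{ij}-X\|\big\},\tag{2}$$

with a suitable $\kappa$, gives exact recovery with high probability once $p\ge Cp_*$. The resulting problem is a semidefinite program with one second-order cone constraint per measurement. If $X$ is a rotation with residual $r=\|\hat R_{ij}-X\|$, then (2) equals $\max\{r^2/2,\kappa r\}$. It is linear for small residuals and quadratic for large ones, the opposite of the usual robust choice. This is the reverse Huber shape, which Owen [6] used as a regression penalty.

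For $d=3$ our condition reads $p^{8/3}q\ge C\log n/n$. For every fixed $d$ it is less restrictive than the guarantees for two non-convex algorithms. As summarized in [5], cycle-edge message passing [7] needs $p^8q^2\ge C\log n/n$, and ReSync [5] needs $p^7q^2\ge C\log n/n$.

### B. A matching lower bound

Our second result (Theorem 2) is that for $p\le cp_*$ and $nq\ge\log n$, every invariant convex loss fails with high probability, whatever valid convex constraints are imposed. The $\operatorname{conv}SO(d)$ constraints are valuable for other purposes [1], [8]. But neither they nor any further tightening can improve the best recovery threshold by more than a constant factor.

The exponent comes from a conflict between two requirements. The loss needs a kink at zero residual to absorb the random pull of the outliers, and the slope $\kappa$ of this kink must satisfy $\kappa p\gtrsim\sqrt{\log n/(nq)}$. On the other hand, a convex loss with such a kink cannot be linear. Its nonlinearity lets the outliers push the solution into the interior of $\operatorname{conv}SO(d)$ with strength of order at least $\kappa^D$, which the inliers withstand only if $\kappa^D\lesssim p$.

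The obstruction is not statistical. A triangle containing an outlier is almost surely inconsistent, so for $q=1$ the cycle test described in [3] succeeds once $p\ge C\sqrt{\log n/n}$. This is polynomially smaller than $p_*$.

### C. Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $\|X\|$ for the Frobenius norm, and $\|X\|_{\rm op}$ for the operator norm. The symmetric and skew-symmetric parts of $X$ are $\operatorname{sym}X$ and $\operatorname{skew}X$. Matrices of size $nd\times nd$ are indexed by their $d\times d$ blocks. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

Let $K=\operatorname{conv}SO(d)$, and let $\sigma$ be the uniform probability measure on $SO(d)$. This measure has mean zero, and a ball of radius $r\le1$ in $SO(d)$ has measure between $cr^D$ and $Cr^D$.

### D. Outline

Section II defines the model and the class of estimators. Section III analyzes the cost (2), and Section IV proves the lower bound. One elementary tail estimate is left to the appendix.

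## II. LOSSES AND RELAXATIONS

Fix $R_1,\dots,R_n\in SO(d)$. Each pair $i<j$ belongs to $E$ with probability $q$. For each edge, $\hat R_{ij}=R_i^TR_j$ with probability $p$, and otherwise $\hat R_{ij}$ is drawn from $\sigma$. All choices are independent, and $\hat R_{ji}=\hat R_{ij}^T$. Let $E_0\subseteq E$ be the set of inlier edges, and let $M^\natural=[R_i^TR_j]_{i,j=1}^n$.

An *invariant convex loss* is a lower semicontinuous convex function $\phi:\mathbb R^{d\times d}\to\mathbb R\cup\{+\infty\}$ that is bounded on $K$ and satisfies

$$\phi(SXS^T)=\phi(X^T)=\phi(X)\qquad\text{for all }S\in SO(d).\tag{3}$$

It defines the costs $f_{ij}(X)=\phi(\hat R_{ij}^TX)$. Condition (3) says that these costs do not depend on the frames attached to the objects or on the orientations of the edges. The loss may depend on $n,p,q$, but not on the measurements.

Examples include $\operatorname{tr}(I-X)$ and $\|I-X\|$. The closed convex envelope of any bounded invariant function on $SO(d)$, such as truncated least squares, is another. The cost (2) corresponds to

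$$\phi_\kappa(X)=\max\{\operatorname{tr}(I-X),\ \kappa\|I-X\|\}.$$

A *relaxation* is a convex set $\mathcal C$ of symmetric $nd\times nd$ matrices that contains $[S_i^TS_j]_{i,j=1}^n$ for all $S_1,\dots,S_n\in SO(d)$. The two relaxations compared in [1] are

$$\mathcal C_O=\{M\succeq0:\ M_{ii}=I\ \ \forall i\},\qquad \mathcal C_{SO}=\{M\in\mathcal C_O:\ M_{ij}\in K\ \ \forall i\ne j\}.$$

We say that $(\phi,\mathcal C)$ *recovers the rotations* if $M^\natural$ is the unique solution of

$$\min_{M\in\mathcal C}\ F(M):=\sum_{\{i,j\}\in E}\phi(\hat R_{ij}^TM_{ij}).\tag{4}$$

By (3), the substitutions $M_{ij}\mapsto R_iM_{ij}R_j^T$ and $\hat R_{ij}\mapsto R_i\hat R_{ij}R_j^T$ preserve $F$. They also preserve the law of the outliers, send relaxations to relaxations, and fix $\mathcal C_O$ and $\mathcal C_{SO}$. In all proofs we therefore take $R_1=\dots=R_n=I$.

## III. RECOVERY WITH THE REVERSE HUBER LOSS

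### A. A certificate

We use a dual certificate of Laplacian type, as is standard for least squares synchronization (see, e.g., [9]). The kink of $\phi_\kappa$ allows us to correct the certificate by a flow on the inlier edges.

Let $0<\kappa\le1$. For $Q\in SO(d)$ define

$$H(Q)=\begin{cases}I/2&\text{if }Q=I,\\ \kappa(Q-I)/\|Q-I\|&\text{if }0<\|Q-I\|<2\kappa,\\ Q&\text{if }\|Q-I\|\ge2\kappa.\end{cases}$$

Then $H(Q^T)=H(Q)^T$ and $\|H(Q)\|_{\rm op}\le1$. Put $H_{ij}=H(\hat R_{ij})$ on edges and $H_{ij}=0$ otherwise. Let $L^0$ be the symmetric matrix with blocks

$$L^0_{ij}=-H_{ij}\quad(i\ne j),\qquad L^0_{ii}=\sum_j\operatorname{sym}H_{ij}.$$

Let $\mathcal N=\{\mathbf 1\otimes x:x\in\mathbb R^d\}$. We discard the null event that some outlier equals $I$.

**Lemma 1:** Suppose $\Omega_{ij}=-\Omega_{ji}$ are skew-symmetric $d\times d$ matrices that vanish off $E_0$ and satisfy $\|\Omega_{ij}\|\le\kappa/4$. Suppose also that $L=L^0-[\Omega_{ij}]$ is positive semidefinite with kernel $\mathcal N$. Then $(\phi_\kappa,\mathcal C_O)$ recovers the rotations, and every $M\in\mathcal C_O$ satisfies

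$$F(M)-F(M^\natural)\ \ge\ \frac12\langle L,M\rangle+\frac\kappa4\sum_{\{i,j\}\in E_0}\|M_{ij}-I\|.\tag{5}$$

*Proof:* For a rotation $Q$ we have $d-\operatorname{tr}Q=\|Q-I\|^2/2$. Hence on an outlier edge, $-H_{ij}$ is the gradient at $X=I$ of a term attaining the maximum in (2). This gives

$$f_{ij}(X)-f_{ij}(I)\ge\langle H_{ij},I-X\rangle .$$

On an inlier edge $f_{ij}(I)=0$, and bounding the maximum below by the average gives

$$f_{ij}(X)\ge\tfrac12\operatorname{tr}(I-X)+\tfrac\kappa2\|I-X\|\ge\langle H_{ij}+\Omega_{ij},I-X\rangle+\tfrac\kappa4\|I-X\|.$$

Sum these inequalities with $X=M_{ij}$. Since $M$ and $M^\natural$ have the same diagonal blocks, the linear terms add up to $\frac12\langle L,M-M^\natural\rangle$. Since $LM^\natural=0$, this proves (5).

If $F(M)\le F(M^\natural)$ then $\langle L,M\rangle=0$, so the columns of $M$ lie in $\mathcal N$. Thus $M_{ij}=M_{jj}=I$ for all $i,j$. ■

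### B. Exact recovery

**Theorem 1:** For each $d\ge2$ there are constants $c_1,C_1>0$ with the following property. Let $n\ge2$, $p,q\in(0,1]$ and $\tau=\sqrt{\log n/(nq)}$. If

$$C_1\tau/p\ \le\ \kappa\ \le\ c_1p^{1/D},\tag{6}$$

then with probability at least $1-1/n$ both $(\phi_\kappa,\mathcal C_O)$ and $(\phi_\kappa,\mathcal C_{SO})$ recover the rotations.

The range (6) is nonempty exactly when $p\ge C_0p_*$, where $C_0=(C_1/c_1)^{D/(D+1)}$. The single value $\kappa=c_1(C_0p_*)^{1/D}$ works for all such $p$, so $p$ need not be known.

*Proof:* Since $M^\natural\in\mathcal C_{SO}\subseteq\mathcal C_O$, it suffices to satisfy the hypotheses of Lemma 1. We take $c_1\le1/8$ and $C_1\ge1$, so that $\kappa\le1/8$ and $nq\ge\log n$.

*The mean.* The matrix $\bar H=\int H\,d\sigma$ is symmetric. Since $\int Q\,d\sigma=0$ and $H(Q)=Q$ outside a ball of radius $2\kappa$, we have $\|\bar H\|_{\rm op}\le C\kappa^D$. This is at most $p/4$ if $c_1$ is small. Hence for $i\ne j$,

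$$B:=\mathbb EH_{ij}=q\big(pI/2+(1-p)\bar H\big)\succeq\frac{pq}4I,$$

and $\mathbb EL^0=(nI_n-\mathbf 1\mathbf 1^T)\otimes B$.

*The fluctuations.* Let $\Lambda$ be the graph Laplacian of $E_0$, and let $b_i=\sum_j\operatorname{skew}H_{ij}$. Then $\mathbb Eb_i=0$ and $\sum_ib_i=0$. We claim that for a constant $C_2\ge1$, with probability at least $1-1/n$,

$$\max\Big\{\|L^0-\mathbb EL^0\|_{\rm op},\ \|\Lambda-\mathbb E\Lambda\|_{\rm op},\ \max_i\|b_i\|\Big\}\le C_2nq\tau.\tag{7}$$

The matrix Bernstein inequality [10] states that independent centered symmetric $N\times N$ matrices $Z_k$ with $\|Z_k\|_{\rm op}\le R$ and $\|\sum_k\mathbb EZ_k^2\|_{\rm op}\le w$ satisfy

$$\Pr\Big[\big\|\textstyle\sum_kZ_k\big\|_{\rm op}\ge t\Big]\le2N\exp\Big(-\frac{t^2}{2w+2Rt/3}\Big).$$

The contribution of a pair $\{i,j\}$ to $L^0$ has operator norm at most $2$, is supported on block rows and columns $i,j$, and is nonzero with probability at most $q$. So we may take $R=4$ and $w=4nq$. The same values work for $\Lambda$ and for each entry of each $b_i$. Since $nq\tau=\sqrt{nq\log n}$ and $nq\ge\log n$, a union bound proves (7).

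Assume (7) and set $C_1=16dC_2$. Then $C_2\tau\le\kappa p/(16d)\le p/16$.

*The flow.* Since $\mathbb E\Lambda=pq(nI_n-\mathbf 1\mathbf 1^T)$, the eigenvalues of $\Lambda$ on $\mathbf 1^\perp$ lie in $[npq/2,2npq]$. So all degrees in $E_0$ are at most $2npq$. Moreover, at least $npq|U|/4$ inlier edges leave any vertex set $U$ with $|U|\le n/2$.

By the max-flow min-cut theorem, supplies summing to zero can be routed in an undirected network if the absolute net supply of each vertex set is at most the capacity of its cut. Apply this to each above-diagonal entry of the matrices $-b_i$, giving every inlier edge capacity $4C_2\tau/p$. The cut condition follows from (7). We obtain skew-symmetric matrices $\Omega_{ij}=-\Omega_{ji}$, supported on $E_0$, with

$$\sum_j\Omega_{ij}=-b_i,\qquad\|\Omega_{ij}\|\le4dC_2\tau/p\le\kappa/4 .$$

*Positivity.* The $i$th block row of $L^0$ sums to $-b_i$, so $L=L^0-[\Omega_{ij}]$ vanishes on $\mathcal N$. The degree bound gives $\|[\Omega_{ij}]\|_{\rm op}\le2npq\cdot\kappa/4\le npq/16$. Hence the eigenvalues of $L$ on $\mathcal N^\perp$ are at least

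$$\frac{npq}4-\frac{npq}{16}-\frac{npq}{16}>0 .$$

Lemma 1 now applies. ■

### C. Perturbed inliers

The same certificate shows that the estimator is stable, with a constant that does not deteriorate as $p\to0$.

**Corollary 1:** Under (6), the following holds with probability at least $1-1/n$. Replace each inlier measurement by any rotation within distance $\epsilon\le\kappa/8$ of it. Then every solution $M$ of (4) with loss $\phi_\kappa$, over $\mathcal C_O$ or $\mathcal C_{SO}$, satisfies

$$\frac1{|E_0|}\sum_{\{i,j\}\in E_0}\|M_{ij}-R_i^TR_j\|\le16\epsilon .$$

*Proof:* Replacing the measurement $I$ by $Q$ changes the first term of (2) by $\langle I-Q,X-I\rangle+\|I-Q\|^2/2$, and the second by at most $\kappa\epsilon$. So $f_{ij}(X)$ changes by at most $\epsilon\|X-I\|+\kappa\epsilon$. Let $\Delta=\sum_{E_0}\|M_{ij}-I\|$. Optimality of $M$ and (5) give $\kappa\Delta/4\le\epsilon\Delta+2\kappa\epsilon|E_0|$, and the claim follows. ■

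## IV. THE LOWER BOUND

### A. A problem with one rotation

If all rotations but one are held at their true values, (4) becomes a problem over $K$. Let $Q_1,\dots,Q_m$ be independent, each equal to $I$ with probability $p$ and drawn from $\sigma$ otherwise. Let $\mathcal E$ be the event that $I$ is the unique solution of

$$\min_{X\in K}\ \sum_{j=1}^m\phi(Q_jX).$$

**Proposition 1:** For each $d\ge2$ there are $c_2,m_0>0$ such that, whenever

$$m\ge m_0,\qquad\tfrac12\log m\le\lambda\le m,\qquad p\le c_2(\lambda/m)^{D/(2D+2)},$$

every invariant convex loss has $\Pr[\mathcal E]\le1-e^{-\lambda}$.

The proof occupies Sections IV-B to IV-D. It takes place in $\mathcal V=\operatorname{span}SO(d)$, which is $\mathbb R^{d\times d}$ unless $d=2$. As the mean of $\sigma$, the origin is an interior point of $K$ in $\mathcal V$.

We regard $\phi$ as a function on $K$. Thus $\partial\phi(Q)$ is the set of $W\in\mathcal V$ such that $\phi(X)\ge\phi(Q)+\langle W,X-Q\rangle$ for all $X\in K$. For $Y$ in the interior of $K$, the directional derivative is given by

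$$\phi'(Q;Y-Q)=\max_{W\in\partial\phi(Q)}\langle W,Y-Q\rangle,\tag{8}$$

where an empty maximum is $-\infty$ [11, §23]. Since $\phi$ is lower semicontinuous, the graph of $\partial\phi$ is closed, and the sets and functions used below are Borel.

For a bounded lower semicontinuous convex function $\psi$ on $K$, put

$$v_\psi(Q)=\min\{\|V\|:V\in\partial\psi(Q)\},$$

with $v_\psi(Q)=+\infty$ if there is no subgradient.

### B. A successful loss is nearly linear

The subgradients of $\phi$ may be enormous on sets that a sample rarely meets, so their averages under $\sigma$ need not describe a typical sample. We instead average under the law of a measurement conditioned on success.

**Lemma 2:** There are constants $r_0,\beta_0>0$ such that the ball $\{X\in\mathcal V:\|X\|\le r_0\}$ lies in the interior of $K$ and the following holds. Suppose $p+\Pr[\mathcal E^c]\le\beta\le\beta_0$. After adding a constant to $\phi$ and multiplying it by a positive number, we can write

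$$\phi(X)=\psi(X)-a\operatorname{tr}X,\qquad a\in\{-1,1\},$$

where $\psi$ is convex and

- (a) $r_0\|V\|\le\langle V,Q\rangle-\psi(Q)$ for all $Q\in SO(d)$ and $V\in\partial\psi(Q)$;
- (b) $\psi(0)\le0$, and $\psi\ge-C\beta$ on $K$;
- (c) $\int\min\{v_\psi,1\}\,d\sigma\le C\beta$.

*Proof:* Let $\mu$ be the law of $Q_1$ given $\mathcal E$. It is also the conditional law of every other $Q_j$. Its total variation distance from $\sigma$ is at most $p+\Pr[\mathcal E^c]\le\beta$.

By (3), $\phi(SQS^TX)=\phi(QS^TXS)$ and $\phi(Q^TX)=\phi(QX^T)$ for rotations $Q,S$. So $\mathcal E$ is unchanged when all the $Q_j$ are conjugated by $S$, or all are transposed, and $\mu$ inherits these invariances. The only matrices fixed by these operations are the multiples of $I$. Hence $\int Q\,d\mu=\gamma I$, and $|\gamma|\le2\beta$.

The covariance of $\sigma$ is positive definite on $\mathcal V$. If $\beta_0$ is small, the eigenvalues of the covariance $\Sigma$ of $\mu$ on $\mathcal V$ are therefore at least $c$. Let $\ell$ be the affine function on $\mathcal V$ closest to $\phi$ in $L^2(\mu)$. It is unique and hence invariant, so after adding a constant to $\phi$ we have $\ell(X)=-a\operatorname{tr}X$ for some $a\in\mathbb R$. Put $\psi=\phi-\ell$. Then $\psi$ is orthogonal in $L^2(\mu)$ to all affine functions.

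For $X\in\mathcal V$, the affine function

$$w_X(Q)=1+\langle Q-\gamma I,\ \Sigma^{-1}(X-\gamma I)\rangle$$

satisfies $\int w_X\,d\mu=1$ and $\int Qw_X\,d\mu=X$. If $r_0$ and $\beta_0$ are small, it is nonnegative on $SO(d)$ whenever $\|X\|\le r_0$. Jensen's inequality then gives

$$\psi(X)\le\int\psi\,w_X\,d\mu=0\qquad\text{for }\|X\|\le r_0 .$$

In particular $\psi(0)\le0$. For $V\in\partial\psi(Q)$ we get $\psi(Q)+\langle V,X-Q\rangle\le0$ on this ball, and maximizing over $X$ gives (a).

On $\mathcal E$ we have $\sum_j\phi(Q_j)<m\phi(0)$. Hence $-ad\gamma=\int\phi\,d\mu<\phi(0)\le0$. So $a\neq0$, and we rescale $\phi$ to make $|a|=1$.

Let $s(Q)=\psi'(Q;-Q)$, which is bounded above. On $\mathcal E$, moving $X$ from $I$ toward $0$ cannot decrease the cost, so $\sum_j(s(Q_j)+a\operatorname{tr}Q_j)\ge0$. Taking conditional expectations and using $\int\psi\,d\mu=0$, we obtain

$$\int(-s-\psi)\,d\mu\le ad\gamma\le2d\beta.\tag{9}$$

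By (8) and (a), $r_0v_\psi\le-s-\psi$ on $SO(d)$. Thus $\int v_\psi\,d\mu\le C\beta$, and (c) follows from the total variation bound.

Finally, (9) provides a rotation $Q$ with $-s(Q)-\psi(Q)\le2d\beta$. Choose $V\in\partial\psi(Q)$ with $s(Q)=-\langle V,Q\rangle$. Then $\|V\|\le2d\beta/r_0$ by (a), and for $X\in K$,

$$\psi(X)\ge\psi(Q)+s(Q)+\langle V,X\rangle\ge-C\beta .$$

This completes the proof of (b). ■

### C. Nearly linear convex functions have small kinks

The next lemma is the source of the exponent. It turns the average bound (c) into a bound, valid at every rotation, on the component of a subgradient tangent to $SO(d)$.

**Lemma 3:** Let $\psi$ be a bounded lower semicontinuous convex function on $K$ with $\int\min\{v_\psi,1\}\,d\sigma\le\beta$. Then for all $Q\in SO(d)$ and $V\in\partial\psi(Q)$,

$$\|\operatorname{skew}(Q^TV)\|\le C\beta^{1/D}\max\{1,\|V\|\}.$$

*Proof:* For $t>0$ let $h(t)=\sigma\{v_\psi>t\}$ and

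$$\Theta(t)=\sup\{\|\operatorname{skew}(Q^TV)\|:\ Q\in SO(d),\ V\in\partial\psi(Q),\ \|V\|\le t\},$$

with $\Theta(t)=0$ if the set is empty. Clearly $\Theta(t)\le t$. Let $\rho=1$ if $d=2$ and $\rho=3/2$ if $d\ge3$. We claim that

$$\Theta(t)\le\rho\,\Theta(u)+Ct\,h(u)^{1/D}\qquad\text{for }0<u\le t.\tag{10}$$

Take $V\in\partial\psi(Q)$ with $\|V\|\le t$ and $T=\operatorname{skew}(Q^TV)\ne0$. For $0<r\le1$ let

$$U_r=\big\{Qe^Z:\ Z^T=-Z,\ \ 0<\|Z\|\le r,\ \ \langle T,Z\rangle\ge\|T\|\|Z\|/\rho\big\}.$$

The admissible $Z$ fill a fixed fraction of the ball of radius $r$ in the $D$-dimensional space of skew-symmetric matrices. (For $d=2$ they fill half of an interval.) The exponential map is a diffeomorphism on a neighborhood of the unit ball, so $\sigma(U_r)\ge c_3r^D$ for a constant $c_3>0$.

If $h(u)\ge c_3$, then (10) follows from $\Theta(t)\le t$. Otherwise take any $r\le1$ with $c_3r^D>h(u)$. Some $Q'=Qe^Z\in U_r$ then has a subgradient $V'$ with $\|V'\|\le u$. Monotonicity of the subdifferential gives

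$$\langle V,Q'-Q\rangle\le\langle V',Q'-Q\rangle .$$

The matrix $Q'-Q=Q(e^Z-I)=Q'(I-e^{-Z})$ is within $\|Z\|^2/2$ of both $QZ$ and $Q'Z$. Therefore

$$\|T\|\|Z\|/\rho\le\langle T,Z\rangle\le\Theta(u)\|Z\|+t\|Z\|^2,$$

and so $\|T\|\le\rho\Theta(u)+\rho tr$. Letting $r$ decrease to $(h(u)/c_3)^{1/D}$ proves (10).

Iterate (10) with $t=2^{-k}$ and $u=t/2$. Since $\rho^k\Theta(2^{-k})\le(\rho/2)^k\to0$,

$$\Theta(1)\le C\sum_{k\ge0}(\rho/2)^k\,h(2^{-k-1})^{1/D}.$$

If $d=2$, then $D=1$ and the sum is at most $4\int_0^1h(t)\,dt\le4\beta$. If $d\ge3$, we use Markov's inequality $h(u)\le\beta/u$ for $u\le1$. The sum is then at most $C\beta^{1/D}$, because $\frac34\,2^{1/D}\le\frac34\,2^{1/3}<1$.

In both cases $\Theta(1)\le C\beta^{1/D}$. For $t\ge1$, apply (10) once more with $u=1$ and $h(1)\le\beta$. ■

### D. Small kinks cannot absorb the outliers

We need a lower bound on a tail probability that makes no moment assumptions.

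**Lemma 4:** Let $0<\alpha\le1$, and let $\xi_1,\dots,\xi_m$ be i.i.d. symmetric random variables with $\Pr[|\xi_1|\ge\alpha]\ge\alpha$. If $8/\alpha\le\lambda\le m$, then

$$\Pr\Big[\sum_j\xi_j\ge\frac{\alpha^2}{16}\sqrt{m\lambda}\Big]>2e^{-\lambda}.$$

*Proof:* This is proved in the appendix. ■

*Proof of Proposition 1:* Let $\theta\in(0,1)$ be a small constant. The constants $C$, $A$ and $\alpha$ below do not depend on it. Set

$$c_2=\theta/2,\qquad\beta=\theta(\lambda/m)^{D/(2D+2)}\le\theta,\qquad\delta=\beta^{1/D}.$$

We choose $m_0$ after $\theta$, large enough that $\lambda\ge8/\alpha$ and $e^{-\lambda}\le m^{-1/2}\le\beta/2$. This is possible because $D/(2D+2)<1/2$.

Suppose that $\Pr[\mathcal E^c]\le e^{-\lambda}$. Then $p+\Pr[\mathcal E^c]\le\beta$, and we normalize $\phi$ as in Lemma 2.

*Two test points.* Let $J=e_2e_1^T-e_1e_2^T$ and $\eta=A\delta^2$, where $A\ge6/r_0$ is a constant fixed below. For small $\theta$ we have $\delta,\eta\le1/2$. Put

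$$X_\pm=(1-\eta)I\pm\delta J .$$

Choose $t\in[0,\pi/2]$ with $\sin t=\delta/(1-\eta)$. Then $\|X_\pm-(1-\eta)e^{\pm tJ}\|\le6\delta^2\le\eta r_0$. So $X_\pm$ is a convex combination of a rotation and, with weight $\eta$, a point of the ball in Lemma 2. It thus lies in the interior of $K$. On $\mathcal E$, for both signs,

$$\sum_j\phi'\big(Q_j;\ Q_j(\pm\delta J-\eta I)\big)\ge0.\tag{11}$$

We bound the terms of this sum using (8).

*Inlier terms.* Let $V\in\partial\psi(I)$. Lemma 2(c) and Lemma 3 give $|\langle V,J\rangle|\le C\delta(1+\|V\|)$. Parts (a) and (b) of Lemma 2 give $\operatorname{tr}V\ge r_0\|V\|-C\beta$. Hence

$$\langle V-aI,\ \pm\delta J-\eta I\rangle\le\eta d+C\delta^2(1+\|V\|)-\eta r_0\|V\|+C\beta\eta .$$

Fix $A$ so large that the total coefficient of $\|V\|$ is nonpositive. Each inlier term in (11) is then at most $C\delta^2$.

*Outlier terms.* We first check that for $\sigma$-almost every $Q$, the number $\langle W,QJ\rangle$ is the same for all $W\in\partial\phi(Q)$. If this fails at $Q=Q_0e^{t_0J}$, choose a rational $y$ strictly between two of its values. Then $t_0$ is a strict local minimum of $t\mapsto\phi(Q_0e^{tJ})-yt$. A function on $\mathbb R$ has only countably many strict local minima. So each circle $\{Q_0e^{tJ}\}$ contains only countably many exceptional points, and the claim follows from Fubini's theorem.

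Let $\xi(Q)$ be this common value. Set $\xi(Q)=0$ if $Q=I$, if $Q$ is exceptional, or if $\partial\phi(Q)$ is empty. For $W\in\partial\phi(Q)$, Lemma 2(b) gives

$$-\langle W,Q\rangle\le\phi(0)-\phi(Q)\le a\operatorname{tr}Q+C\beta .$$

Almost surely, each outlier term in (11) is therefore at most $\pm\delta\xi(Q_j)+\eta(a\operatorname{tr}Q_j+C\beta)$.

*Success forces concentration.* Let $N$ be the number of inliers. Use both signs in (11) and divide by $\delta$. Almost surely on $\mathcal E$,

$$\Big|\sum_j\xi(Q_j)\Big|\le C\delta\Big(N+m\beta+\Big|\sum_{j:\,Q_j\ne I}\operatorname{tr}Q_j\Big|\Big).$$

Both $N-mp$ and the last sum are sums of $m$ independent bounded centered variables. By Hoeffding's inequality, both have absolute value at most $C\sqrt{m\lambda}$ outside an event of probability $e^{-\lambda}$. Since $p\le\beta$, with probability at least $1-2e^{-\lambda}$ we have

$$\Big|\sum_j\xi(Q_j)\Big|\le C\big(m\beta^{1+1/D}+\beta^{1/D}\sqrt{m\lambda}\big)\le C\theta^{1/D}\sqrt{m\lambda}.\tag{12}$$

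*The sum is not that concentrated.* By (3), the map $W\mapsto Q^TW^TQ$ is a bijection from $\partial\phi(Q)$ to $\partial\phi(Q^T)$. Also $\langle Q^TW^TQ,Q^TJ\rangle=-\langle W,QJ\rangle$. Hence $\xi(Q^T)=-\xi(Q)$, and the variables $\xi(Q_j)$ are symmetric.

Taking $W=V-aI$ with $V\in\partial\psi(Q)$ of least norm shows that, for almost every $Q$,

$$|\xi(Q)|\ge|\operatorname{tr}(QJ)|-\sqrt2\,v_\psi(Q).$$

The continuous function $\operatorname{tr}(QJ)$ is not identically zero on $SO(d)$. So there is $\alpha\in(0,1)$, depending only on $d$, with $\sigma\{|\operatorname{tr}(QJ)|\ge3\alpha\}\ge4\alpha$. For small $\theta$, Lemma 2(c) gives $\sigma\{v_\psi>\alpha\}\le2\alpha$. Since $p\le1/2$, it follows that $\Pr[|\xi(Q_1)|\ge\alpha]\ge\alpha$.

Lemma 4 now contradicts (12) once $C\theta^{1/D}<\alpha^2/16$. ■

### E. From one rotation to the whole graph

**Theorem 2:** For each $d\ge2$ there are constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$, $nq\ge\log n$ and $p\le c_0p_*$, and let $\phi$ be any invariant convex loss. Then with probability at least $1-e^{-\sqrt n/4}$ there is no relaxation $\mathcal C$ for which $(\phi,\mathcal C)$ recovers the rotations.

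In particular, $\mathcal C$ may be the exact convex hull of the matrices of relative rotations. It may also be built from valid inequalities chosen after seeing the measurements.

*Proof:* Fix a vertex $i$. For $X\in K$, let $M(X)$ have blocks $M_{ji}=X$ and $M_{ij}=X^T$ for $j\ne i$, and all other blocks equal to $I$. If $X$ is a rotation, this is a matrix of relative rotations. Since $M(X)$ is affine in $X$, it belongs to every relaxation for every $X\in K$. Moreover,

$$F(M(X))=\text{const}+\sum_{j:\,\{i,j\}\in E}\phi(\hat R_{ji}^TX).$$

Recovery by any relaxation therefore implies the event $\mathcal E_i$ that $I$ is the unique minimizer of this sum over $K$.

For large $n$, Chebyshev's inequality shows that the degree $m$ of $i$ lies in $[nq/2,2nq]$ with probability at least $1/2$. Condition on such a set of neighbors and take $\lambda=\frac12\log n$. Then $m\ge m_0$, $\frac12\log m\le\lambda\le m$, and $(\lambda/m)^{D/(2D+2)}\ge p_*/2$. With $c_0=c_2/2$, Proposition 1 applies. Removing the conditioning gives

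$$\Pr[\mathcal E_i]\le1-\tfrac12n^{-1/2}.$$

We combine the vertices using Finner's inequality [12]. It states that if $g_1,\dots,g_n$ are nonnegative functions of a family of independent random variables, and each variable enters at most two of the functions, then $\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^2)^{1/2}$. The data for a pair $\{i,j\}$ enter only $\mathcal E_i$ and $\mathcal E_j$. Hence

$$\Pr\Big[\bigcap_i\mathcal E_i\Big]\le\big(1-\tfrac12n^{-1/2}\big)^{n/2}\le e^{-\sqrt n/4},$$

which proves the theorem. ■

## V. CONCLUSION

For fixed $d$ and $nq\ge\log n$, the smallest inlier probability at which an invariant convex loss and a convex relaxation can recover the rotations has order $(\log n/(nq))^{D/(2D+2)}$. The reverse Huber loss attains this order with either of the relaxations in [1].

We have not determined the optimal constant. The lower bound also does not cover losses reweighted using the data, or objectives that involve higher moments of the relative rotations.

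## APPENDIX

### A. Proof of Lemma 4

We use a standard blocking argument. Write $\xi_j=\varepsilon_j|\xi_j|$, where the $\varepsilon_j$ are independent uniform signs, independent of the magnitudes. Since $m\ge8/\alpha$, Chebyshev's inequality shows that with probability at least $1/2$ there are at least $\alpha m/2$ indices with $|\xi_j|\ge\alpha$. Condition on magnitudes with this property.

Let $k=\lfloor\alpha\lambda/4\rfloor\ge\alpha\lambda/8$. Partition $\{1,\dots,m\}$ into $k$ blocks, each containing at least $\lfloor2m/\lambda\rfloor\ge m/\lambda$ of these indices. The sum $S$ over a block satisfies

$$\mathbb ES^2\ge\alpha^2m/\lambda,\qquad\mathbb ES^4\le3(\mathbb ES^2)^2 .$$

The Paley–Zygmund inequality and symmetry give

$$\Pr\Big[S\ge\frac\alpha2\sqrt{m/\lambda}\Big]\ge\frac12\cdot\frac{(3/4)^2}3=\frac3{32}>e^{-3}.$$

The blocks are conditionally independent, so all $k$ of these events occur with conditional probability at least $e^{-3k}\ge e^{-3\lambda/4}$. In that case $\sum_j\xi_j\ge\alpha^2\sqrt{m\lambda}/16$. The unconditional probability is thus at least $\frac12e^{-3\lambda/4}$, which exceeds $2e^{-\lambda}$ because $\lambda\ge8$. ■
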